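# THE WORTH OF ONE PROX IN NONSMOOTH NONCONVEX OPTIMIZATION: TIGHT COMPLEXITY FOR EVERY PARAMETER SCHEDULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One-prox random reshuffling keeps the proximal parameter constant, on the grounds that a shrinking parameter is expensive. We ask whether this expense is unavoidable, and determine up to universal constants how much a proximal call with a given parameter contributes to finding a critical point. Let the finite-sum term be $L$-smooth and the initial gap be at most $\Delta$. For a convex regularizer, calls with parameters $\alpha_1,\alpha_2,\dots$ can guarantee an $\epsilon$-critical point exactly when $\sum_t\min\{(L\alpha_t)^{1/2},(L\alpha_t)^{-1/2}\}$ reaches the order $L\Delta\epsilon^{-2}$. The upper bound holds when an adversary reveals the parameters one at a time. The lower bound holds when the method chooses them adaptively and knows the smooth term completely. In particular, a schedule permits arbitrary accuracy if and only if $\sum_t\sqrt{\alpha_t}/(1+\alpha_t)=\infty$. For a general lower semicontinuous regularizer and a prescribed schedule, the law for deterministic methods is different: a call is worth $L\alpha_t$ if $\alpha_t\le 1/L$, and nothing otherwise.

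## 1 INTRODUCTION

This paper concerns the finite-sum problem

$$\min_{x\in\mathbb R^d}P(x):=f(x)+h_1(x)-h_2(x),\qquad f:=\frac1n\sum_{i=1}^nf_i,\tag{1}$$

where the $f_i$ are $L$-smooth, $h_1$ is proper and lower semicontinuous (lsc), and $h_2$ is convex. An incremental first-order oracle (IFO) call evaluates one $\nabla f_i$. A proximal oracle (PO) call with parameter $\alpha>0$ returns a point of

$$\operatorname{prox}_{\alpha h_1}(z):=\operatorname*{argmin}_x\Big\{h_1(x)+\frac1{2\alpha}\|x-z\|^2\Big\}.$$

The basic scheme for (1) is

$$w\in\partial h_2(x),\qquad x^+\in\operatorname{prox}_{\alpha h_1}\big(x-\alpha\nabla f(x)+\alpha w\big).\tag{2}$$

The method PNRR of Anonymous (2027) replaces $\nabla f(x)$ in (2) by the average gradient along a reshuffled pass. Its distinguishing feature is that $\alpha$ stays constant while the reshuffling stepsize decreases. This suggests a question about the oracle itself: *if the proximal parameters are $\alpha_1,\alpha_2,\dots$, how many PO calls does the best method need?* The question also matters when the parameter cannot be changed, as with a learned denoiser that is a proximity operator at one fixed parameter (Hurault et al., 2022).

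**Proximal SGD and reshuffling.** In proxSGD (Davis & Drusvyatskiy, 2019) and proxRR (Mishchenko et al., 2022), the proximal parameter is tied to the gradient stepsize. Accuracy $\epsilon$ then calls for $\alpha\asymp\epsilon^2$ and $\alpha\asymp\epsilon$, which gives PO bounds $\mathcal O(\epsilon^{-4})$ and $\mathcal O(\epsilon^{-3})$, respectively. Norm-PRR (Qiu et al., 2025) and PNRR remove the tie, and PNRR needs $\mathcal O(\epsilon^{-2})$ calls for fixed $\alpha<1/(2L)$. These are upper bounds for particular iterations. Likewise, Themelis & Patrinos (2020) show that the threshold $1/L$ is sharp for nonconvex Douglas–Rachford splitting, which leaves open what other methods can do above it.

**Oracle lower bounds.** Carmon et al. (2020) proved that smooth nonconvex minimization requires $\Omega(L\Delta\epsilon^{-2})$ gradients. A recent preprint (arXiv:2612.32206) establishes an $\Omega(\epsilon^{-2})$ barrier for composite problems using constrained instances. A projection does not depend on $\alpha$, so such instances cannot detect the role of the parameter.

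The closest result concerns minimizing the value of one convex function. There, the method of Güler (1992) has rate $\mathcal O((\sum_t\sqrt{\alpha_t})^{-2})$, and Jang et al. (2023) give an exactly matching lower bound for a refinement of it with given parameters. In that problem a larger parameter is always better. We are not aware of earlier lower bounds for (1) that depend on the parameters, show a loss from large ones, or account for adaptively chosen ones.

**Contributions.** Define the weights

$$\omega_{\rm c}(s):=\min\{\sqrt s,\,1/\sqrt s\},\qquad \omega_{\rm g}(s):=s\,\mathbf 1\{s\le1\}.\tag{3}$$

- **A method for every schedule.** For convex $h_1$, our method finds an $\epsilon$-critical point once $\sum_t\omega_{\rm c}(L\alpha_t)$ reaches the order $L\Delta\epsilon^{-2}$. It needs no advance knowledge of the parameters and loses no logarithmic factor. Its IFO complexity is $\mathcal O(nL\Delta\epsilon^{-2})$ for every schedule.
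- **A matching lower bound at all scales.** We construct a polyhedral regularizer that is hard for small and large parameters simultaneously. No adaptive mixture of parameters improves on the sum of their weights, even when gradients are free. Both bounds extend to weakly convex $h_1$.
- **The law for general regularizers.** For lsc $h_1$, the correct weight is $\omega_{\rm g}$, and our two bounds on the total weight differ by a factor of 8. Thus (2) is optimal for every prescribed schedule bounded by $1/L$, and no deterministic method can work with a constant $\alpha>1/L$.

**Table 1:** PO complexity for a constant proximal parameter.\*

| Parameter | Earlier upper bound | Optimal, convex $h_1$ | Optimal, lsc $h_1$ |
|---|---|---|---|
| $\alpha\le1/L$ | $\mathcal O(\Delta/(\alpha\epsilon^2))$, scheme (2) | $\Theta(\sqrt{L/\alpha}\,\Delta/\epsilon^2)$ | $\Theta(\Delta/(\alpha\epsilon^2))$ |
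| $\alpha>1/L$ | (2) applies to convex $h_1$ if $\alpha<2/L$ | $\Theta(\sqrt{L\alpha}\,L\Delta/\epsilon^2)$ | $\infty$ |
| $\alpha\asymp\epsilon$ | $\mathcal O(\epsilon^{-3})$, proxRR | $\Theta(\epsilon^{-5/2})$ | $\Theta(\epsilon^{-3})$ |
| $\alpha\asymp\epsilon^2$ | $\mathcal O(\epsilon^{-4})$, proxSGD | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-4})$ |

\* The last two columns follow from Theorem 3.5. The proxRR and proxSGD bounds assume convex $h_1$, $h_2=0$, and further conditions on the gradients. Only PO calls are compared; proxSGD does not use full passes.

Section 2 presents the method and the upper bounds. Section 3 gives the lower bounds and the resulting rates, and Section 4 concludes. The appendices contain all proofs.

## 2 PROXIMAL ALGORITHM FOR ARBITRARY PARAMETER SCHEDULES

We use the assumptions of Anonymous (2027), together with an explicit bound on the initial gap.

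**Assumption 2.1.** *The data of (1) and the initial point $x_0$ satisfy:*

*(i) Every $\nabla f_i$ is $L$-Lipschitz, with $L>0$.*

*(ii) $h_1$ is proper and lsc, and $h_2:\mathbb R^d\to\mathbb R$ is convex.*

*(iii) Every $f_i$ and $h_1-h_2$ are bounded below, and $P(x_0)-\inf P\le\Delta$.*

Under these conditions $h_1$ has an affine minorant, so a PO call is defined for every $\alpha>0$. We call $h_1$ *$\rho$-weakly convex* if $h_1+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\ge0$. In statements that assume this, we set $\Lambda:=\max\{L,\rho\}$. Otherwise we set $\Lambda:=L$. Throughout,

$$Q:=\Lambda\Delta/\epsilon^2 .$$

**Definition 2.2 (Approximate Critical Point).** *A point $x$ is $\epsilon$-critical if $\mathcal R(x)\le\epsilon$, where*

$$\mathcal R(x):=\inf\big\{\operatorname{dist}\big(w,\nabla f(x)+\partial h_1(x)\big)+L\|x-y\|:\ y\in\mathbb R^d,\ w\in\partial h_2(y)\big\}.$$

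The two terms measure the two blocks of $\partial H(x,w)$, where $H(x,w)=f(x)+h_1(x)+h_2^*(w)-\langle x,w\rangle$ is the lifted function used for PNRR. The factor $L$ gives them the same units. If $h_2=0$, then $\mathcal R(x)=\operatorname{dist}(0,\partial P(x))$.

The following lemma, proved in Appendix B.1, exchanges calls at arbitrary parameters for one approximate call at the parameter we want.

**Lemma 2.3 (Parameter Conversion).** *Let $\psi$ be proper, closed and convex. There is a deterministic procedure $\mathrm{CONVERT}(\psi)$ that is told numbers $s_1,s_2,\dots>0$ one at a time and evaluates each $\operatorname{prox}_{s_t\psi}$ at one point. It stops before $\sum_t\omega_{\rm c}(s_t)$ reaches $409$, and returns $(u,v)$ with*

$$v\in\partial\psi(u),\qquad\|u+v\|\le\tfrac18\|u\|.\tag{4}$$

Condition (4) is a relative error criterion for $u\approx\operatorname{prox}_\psi(0)$, of the kind introduced by Solodov & Svaiter (1999). Algorithm 1 uses one conversion per pass over the data.

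---

**Algorithm 1** Proximal Algorithm with Parameter Conversion

**Input:** $x_0\in\operatorname{dom}h_1$ and constants $L,\rho,\epsilon$

**for** epochs $k=0,1,\dots$ **do**

1. Compute $\nabla f(x_k)$ and choose $w_k\in\partial h_2(x_k)$.
2. Let $\psi_k(u):=\Lambda^{-1}\big[h_1(x_k+u)+\langle\nabla f(x_k)-w_k,u\rangle+\frac\rho2\|u\|^2\big]$.
3. Compute $(u,v)=\mathrm{CONVERT}(\psi_k)$. The next PO call, with parameter $\alpha_t$, serves as $\operatorname{prox}_{s_t\psi_k}$ with $s_t=\Lambda\alpha_t/(1-\rho\alpha_t)$.
4. Set $x_{k+1}=x_k+u$. If $5\Lambda\|u\|\le\epsilon$, **return** $x_{k+1}$.

**end for**

---

Its complexity is given by the next theorem, proved in Appendix B.2.

**Theorem 2.4 (Complexity for Weakly Convex Regularizers).** *Let Assumption 2.1 hold and let $h_1$ be $\rho$-weakly convex. Let the parameters $\alpha_t>0$ be arbitrary subject to $\rho\alpha_t\le\frac12$. Then:*

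*(i) Algorithm 1 returns an $\epsilon$-critical point before $\sum_t\omega_{\rm c}(\Lambda\alpha_t)$ reaches $579(67Q+1)$.*

*(ii) It makes at most $n(67Q+1)$ IFO calls.*

For convex $h_1$, the parameters are unrestricted. For general $h_1$ we use (2) itself. The following bound, proved in Appendix B.3, is the usual descent estimate, arranged to cover nonsmooth $h_2$ and the endpoint $\alpha=1/L$.

**Proposition 2.5 (Complexity for General Regularizers).** *Let Assumption 2.1 hold. Apply (2) whenever $\alpha_t\le1/L$, and discard the other calls. By the time $\sum_t\omega_{\rm g}(L\alpha_t)\ge8Q$, the computable test (10) has certified an $\epsilon$-critical iterate.*

## 3 LOWER BOUNDS AND OPTIMAL RATES

### 3.1 LOWER BOUNDS FOR ADAPTIVE PARAMETERS

The lower bounds apply to methods with far more information than Algorithm 1 uses.

**Definition 3.1 (Method with a Budget).** *An $(N,W)$-method for a weight $\omega$ is given $f_1,\dots,f_n$, $h_2$, $x_0$ and all problem constants, in any dimension. It accesses $h_1$ only through PO calls, and chooses each point $z_t$ and parameter $\alpha_t$ from the earlier replies. For every sequence of replies, it makes at most $N$ calls, keeps $\sum_t\omega(\Lambda\alpha_t)\le W$, and outputs a point $\hat x$.*

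Here $N\ge1$ is arbitrary. All hard instances below have $x_0=0$, $h_2=0$ and $f_1=\dots=f_n$. Sampling and reshuffling have no effect on them, so the deterministic statements cover proxSGD, proxRR, norm-PRR and PNRR.

**Theorem 3.2 (Lower Bound for Weakly Convex Regularizers).** *Let $\rho\ge0$ and $Q\ge10^4$. Consider an $(N,10^{-6}Q)$-method for $\omega_{\rm c}$ with $\rho\alpha_t\le\frac12$. Each reply may also include the value of $h_1$ at the returned point.*

*(i) If the method is deterministic, there is an instance satisfying Assumption 2.1, with $\rho$-weakly convex $h_1$ and $d=\mathcal O(N+Q)$, on which $\operatorname{dist}(0,\partial P(\hat x))>\epsilon$.*

*(ii) Suppose the method is randomized, and $\|z_t\|$, $1/\alpha_t$ and $\|\hat x\|$ are bounded by a constant independent of $d$. Then the same failure has probability at least $\frac12$ on some such instance of sufficiently large dimension.*

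The proof is in Appendices C.1 and C.2. It uses the polyhedral function

$$\Phi(a,b):=\sum_{i=1}^m\Big[c\,a_i+\tfrac14\big(K(a_{i-1}-a_i)-b_i-c\big)_+\Big]+I_{[0,1]^m}(a),\qquad a,b\in\mathbb R^m,\tag{5}$$

where $K$ and $m$ are positive integers, $a_0:=1$, and $c:=1/100$.

At a proximal point, both the entries $a_i$ and the multipliers of the hinge terms are bounded. Along newly reached coordinates, a small parameter forces quadratic growth of the multipliers, while a large parameter forces quadratic growth of the $a_i$. In either case a call reaches only $\mathcal O(1+K\omega_{\rm c}(\Lambda\alpha))$ new coordinates. Taking $K$ large makes the additive term negligible.

The hidden-chain framework and the transition argument in Lemma C.1 follow Carmon et al. (2020; 2021). Links with a flat zone appear in Woodworth & Srebro (2016). The new ingredient is the two-sided propagation bound for (5), given in Lemma C.2.

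For general regularizers, two dimensions suffice. The following theorem is proved in Appendix C.3.

**Theorem 3.3 (Lower Bound for General Regularizers).** *Fix any $\bar\alpha>1/L$ and $W<Q$. Consider a deterministic $(N,W)$-method for $\omega_{\rm g}$ whose parameters lie in $(0,1/L]\cup[\bar\alpha,\infty)$. There is an instance on $\mathbb R^2$ satisfying Assumption 2.1, with valid PO replies, on which $\operatorname{dist}(0,\partial P(\hat x))>\epsilon$.*

**Remark 3.4.** *Every prescribed finite schedule meets the condition of Theorem 3.3 for some $\bar\alpha$. That theorem uses the plain PO, which does not report values of $h_1$. For constant $\alpha\le1/(2L)$, the bound $\Omega(\Delta/(\alpha\epsilon^2))$ also holds with values and with randomization as in Theorem 3.2(ii), by taking $\rho=1/(2\alpha)$ there.*

### 3.2 OPTIMAL RATES FOR PRESCRIBED SCHEDULES

Fix $L$, $\Delta$ and a schedule $\{\alpha_t\}_{t\ge1}$, and consider deterministic methods whose $t$-th call uses $\alpha_t$. Let $N_{\rm g}(\epsilon)\in\mathbb N\cup\{\infty\}$ be the least number of calls with which such a method finds an $\epsilon$-critical point on every instance satisfying Assumption 2.1. Define $N_{\rm c}(\epsilon)$ in the same way for instances with convex $h_1$. The next two results are proved in Appendix C.4.

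**Theorem 3.5 (Complexity of Every Schedule).** *For $\ast\in\{{\rm c},{\rm g}\}$, let $T_\ast(W):=\inf\{N:\sum_{t\le N}\omega_\ast(L\alpha_t)\ge W\}$. If $Q=L\Delta/\epsilon^2\ge10^4$, then*

$$T_{\rm c}(10^{-6}Q)\le N_{\rm c}(\epsilon)\le T_{\rm c}(4\cdot10^4Q),\qquad T_{\rm g}(Q)\le N_{\rm g}(\epsilon)\le T_{\rm g}(8Q).$$

*Consequently:*

*(i) $N_{\rm c}(\epsilon)<\infty$ for all $\epsilon>0$ if and only if $\sum_t\sqrt{\alpha_t}/(1+\alpha_t)=\infty$.*

*(ii) $N_{\rm g}(\epsilon)<\infty$ for all $\epsilon>0$ if and only if $\sum_{t:\,\alpha_t\le1/L}\alpha_t=\infty$.*

**Corollary 3.6 (Polynomial and Exponential Schedules).** *Let $\alpha_t=t^{-\kappa}/L$ with fixed $\kappa\in\mathbb R$. As $Q\to\infty$,*

$$N_{\rm c}=\begin{cases}\Theta\big(Q^{2/(2-|\kappa|)}\big),&|\kappa|<2,\\ e^{\Theta(Q)},&|\kappa|=2,\\ \infty,&|\kappa|>2,\end{cases}\qquad N_{\rm g}=\begin{cases}\Theta\big(Q^{1/(1-\kappa)}\big),&0\le\kappa<1,\\ e^{\Theta(Q)},&\kappa=1,\\ \infty,&\text{otherwise.}\end{cases}$$

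*For geometrically decreasing or increasing schedules, both quantities are infinite for large $Q$.*

**Remark 3.7.** *The KL rates of PNRR use summable reshuffling stepsizes $\gamma_t$. By Theorem 3.5(ii), no deterministic method using the coupled parameters $\alpha_t=n\gamma_t$ has a finite complexity bound at every accuracy on the same problem class. Decoupling is therefore necessary in that regime. For convex $h_1$, the loss from a small parameter is only the square root of the loss in the bound for (2), and an equal loss arises when the parameter is too large by the same factor.*

## 4 CONCLUSION

In the worst case, the contributions of proximal calls to problem (1) add up. A call contributes $\omega_{\rm c}(L\alpha)$ for convex regularizers and $\omega_{\rm g}(L\alpha)$ for general ones, and a total of order $L\Delta\epsilon^{-2}$ is necessary and sufficient. This determines the deterministic PO complexity of every schedule in both classes, up to universal constants in the required total.

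These are black-box statements, and the constants have not been optimized. For a homogeneous regularizer such as the $\ell_1$ norm, the parameter can be changed for free by rescaling. We have not determined the weight for weakly convex $h_1$ when $\rho\alpha>\frac12$. We also leave open whether randomization or values of $h_1$ help for general regularizers under nonconstant schedules.

# APPENDIX

## A Notations and Auxiliary Results

We write $\partial$ for the limiting subdifferential, $I_C$ for the indicator function of $C$, $N_C$ for its normal cone, and $s_+=\max\{s,0\}$. For $M\ge0$, completing the square gives

$$\operatorname{prox}_{\beta(g+\frac M2\|\cdot\|^2+\langle e,\cdot\rangle)}(z)=\operatorname{prox}_{\frac{\beta}{1+\beta M}g}\Big(\frac{z-\beta e}{1+\beta M}\Big).\tag{6}$$

Thus one call for $g$ with parameter $s$, where $sM<1$, provides one call for $g+\frac M2\|\cdot\|^2+\langle e,\cdot\rangle$ with parameter $s/(1-sM)$. This justifies step 3 of Algorithm 1.

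For proper closed convex $g$, we use the following standard facts (Bauschke & Combettes, 2017).

- Moreau's identity gives $\operatorname{prox}_{g^*/s}(z)=z-s^{-1}\operatorname{prox}_{sg}(sz)$.
- The map $G_\beta:=(\mathrm{Id}-\operatorname{prox}_{\beta g})/\beta$ is $\beta^{-1}$-Lipschitz, and $G_\beta(z)\in\partial g(\operatorname{prox}_{\beta g}(z))$.
- We have $\|G_\beta(z)\|\le\|\zeta\|$ for every $\zeta\in\partial g(z)$.

We also need Güler's method, in the form given by Monteiro & Svaiter (2013).

**Lemma A.1 (Accelerated Proximal Point Method).** *Let $g$ be proper, closed and convex, with a minimizer $u^*$. Start from any $y_0=\tilde y_0$ and $A_0=0$. Given $\beta_t>0$, let $\theta_t>0$ solve $\theta_t^2=\beta_t(A_{t-1}+\theta_t)$, and set*

$$A_t=A_{t-1}+\theta_t,\quad z_t=\frac{A_{t-1}y_{t-1}+\theta_t\tilde y_{t-1}}{A_t},\quad y_t=\operatorname{prox}_{\beta_tg}(z_t),\quad\tilde y_t=\tilde y_{t-1}-\theta_tG_{\beta_t}(z_t).$$

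*Then $g(y_t)-g(u^*)\le2\|y_0-u^*\|^2\big/\big(\sum_{j\le t}\sqrt{\beta_j}\big)^2$ for $t\ge1$.*

*Proof.* Put $\xi=G_{\beta_t}(z_t)\in\partial g(y_t)$, and omit terms multiplied by $A_0$. Convexity gives

$$A_{t-1}\big(g(y_t)-g(y_{t-1})\big)+\theta_t\big(g(y_t)-g(u^*)\big)\le-A_t\beta_t\|\xi\|^2+\theta_t\langle\xi,\tilde y_{t-1}-u^*\rangle.$$

Since $A_t\beta_t=\theta_t^2$, the right side is at most $\frac12\|\tilde y_{t-1}-u^*\|^2-\frac12\|\tilde y_t-u^*\|^2$. Summing yields $A_t(g(y_t)-g(u^*))\le\frac12\|y_0-u^*\|^2$. Finally, $\sqrt{A_t}-\sqrt{A_{t-1}}\ge\theta_t/(2\sqrt{A_t})=\frac12\sqrt{\beta_t}$. □

## B Proof of the Upper Bounds

### B.1 Proof of Lemma 2.3

We first adapt accumulative regularization (Allen-Zhu, 2018; Lan et al., 2023) to parameters that are revealed one at a time.

**Lemma B.1 (Small Subgradient).** *Let $g$ be proper, closed and convex, with a minimizer $u^*$. There is a procedure that is told $\beta_1,\beta_2,\dots>0$ one at a time and evaluates each $\operatorname{prox}_{\beta_tg}$ once. The calls at which it does not stop satisfy $\sum_t\sqrt{\beta_t}<204$. When it stops, it returns $u$ and $\xi\in\partial g(u)$ with $\|\xi\|\le\|u^*\|/9$.*

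*Proof.* Let $g_0=g$, $u_0=0$, $u_0^*=u^*$ and $\mu_k=4^k/144$. Stage $k\ge1$ works with

$$g_k:=g_{k-1}+\frac{\mu_k}2\|\cdot-u_{k-1}\|^2,\qquad u_k^*:=\operatorname{argmin}g_k.$$

Write $M_k=\sum_{j=1}^k\mu_j<\frac43\mu_k$. When a parameter $\beta$ arrives during stage $k$, proceed as follows.

- If $\beta\ge1/(2\mu_k)$, stop and return $u=\operatorname{prox}_{\beta g}(u_{k-1})$ and $\xi=G_\beta(u_{k-1})$.
- Otherwise $\beta M_k<1$. By (6), the call provides a proximal step for $g_k$ with parameter at least $\beta$. Use it in the method of Lemma A.1 for $g_k$, started at $u_{k-1}$. Once the sum of $\sqrt\beta$ over this stage reaches $16/\sqrt{\mu_k}$, call the current iterate $u_k$ and begin stage $k+1$.

The non-stopping calls of stage $k$ have $\sum\sqrt\beta<17/\sqrt{\mu_k}=204\cdot2^{-k}$. This proves the first claim.

Let $e_k=\|u_k-u_k^*\|$. The inequalities $g_k(u_k^*)\le g_k(u_{k-1}^*)$ and $g_{k-1}(u_k^*)\ge g_{k-1}(u_{k-1}^*)$ give $\|u_{k-1}-u_k^*\|\le e_{k-1}$. For a completed stage, strong convexity and Lemma A.1 give

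$$\frac{\mu_k}2e_k^2\le\frac{2\mu_k}{256}e_{k-1}^2.$$

Hence $e_k\le8^{-k}\|u^*\|$ and $\|u_k-u_{k-1}\|\le e_k+e_{k-1}$.

Suppose the procedure stops in stage $k$. Optimality of $u_{k-1}^*$ shows that

$$\zeta:=-\sum_{j=1}^{k-1}\mu_j(u_{k-1}^*-u_{j-1})\in\partial g(u_{k-1}^*).$$

Moreover, $\|u_{k-1}^*-u_{j-1}\|\le e_{j-1}+2\sum_{i=j}^{k-1}e_i\le2\cdot8^{1-j}\|u^*\|$. The properties of $G_\beta$ and the bound $1/\beta\le2\mu_k$ now yield

$$\|\xi\|\le\|\zeta\|+2\mu_ke_{k-1}\le2\|u^*\|\sum_{j\ge1}\mu_j8^{1-j}=\frac{\|u^*\|}9.\qquad\square$$

*Proof of Lemma 2.3.* Let $u^*=\operatorname{prox}_\psi(0)$. The functions $\psi+\frac12\|\cdot\|^2$ and $\psi^*+\frac12\|\cdot\|^2$ have minimizers $u^*$ and $-u^*$, respectively. Run one copy of Lemma B.1 for each, and assign an incoming parameter $s$ as follows.

- If $s<1$, give the call to the first copy, with $\beta=s/(1-s)$, using (6).
- If $s>1$, give it to the second copy, with $\beta=1/(s-1)$, using Moreau's identity and (6).
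- If $s=1$, compute $u^*$ and return $(u^*,-u^*)$.

Stop when either copy stops. In the first two cases $\sqrt\beta\ge\omega_{\rm c}(s)$. The non-stopping calls therefore have total weight below $408$, and the last call has weight at most $1$.

If the first copy returns $(u,\xi)$, set $v=\xi-u$. If the second returns $(v,\xi)$, set $u=\xi-v\in\partial\psi^*(v)$. In both cases $v\in\partial\psi(u)$ and $\|u+v\|\le\|u^*\|/9$. Since $\psi+\frac12\|\cdot\|^2$ is $1$-strongly convex, $\|u-u^*\|\le\|u+v\|$. Thus $\|u\|\ge\frac89\|u^*\|$, and (4) follows. □

### B.2 Proof of Theorem 2.4

*Proof.* The function $\psi_k$ is convex, so (4) gives

$$\psi_k(u)-\psi_k(0)\le\langle v,u\rangle\le-\tfrac78\|u\|^2.$$

By smoothness of $f$ and convexity of $h_2$,

$$P(x_{k+1})-P(x_k)\le\Lambda\big(\psi_k(u)-\psi_k(0)\big)+\frac{L-\rho}2\|u\|^2\le-\frac{3\Lambda}8\|u\|^2.\tag{7}$$

The inclusion $v\in\partial\psi_k(u)$ means that

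$$\Lambda v-\rho u+\nabla f(x_{k+1})-\nabla f(x_k)\in\nabla f(x_{k+1})+\partial h_1(x_{k+1})-w_k.$$

Taking $(y,w)=(x_k,w_k)$ in Definition 2.2, we obtain

$$\mathcal R(x_{k+1})\le\big(\tfrac98\Lambda+\rho+2L\big)\|u\|\le5\Lambda\|u\|.\tag{8}$$

A returned point is therefore $\epsilon$-critical.

By (7), each completed epoch that does not return decreases $P$ by more than $3\epsilon^2/(200\Lambda)$. At most $67Q+1$ epochs can begin, which proves (ii).

Since $s_t\in[\Lambda\alpha_t,2\Lambda\alpha_t]$, we have $\omega_{\rm c}(\Lambda\alpha_t)\le\sqrt2\,\omega_{\rm c}(s_t)$. Each epoch thus uses weight less than $409\sqrt2<579$, which proves (i). □

### B.3 Proof of Proposition 2.5

*Proof.* Consider a step (2) with $\alpha\le1/L$. The function $\phi=\frac1{2\alpha}\|\cdot\|^2-f$ is convex, and its gradient is $(2/\alpha)$-Lipschitz. Put

$$r=\nabla\phi(x)-\nabla\phi(x^+),\qquad\eta=h_2(x^+)-h_2(x)-\langle w,x^+-x\rangle\ge0.$$

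Optimality in (2) gives $r\in\nabla f(x^+)+\partial h_1(x^+)-w$. Comparing $x^+$ with $x$ in the proximal problem gives

$$P(x)-P(x^+)\ge\phi(x^+)-\phi(x)-\langle\nabla\phi(x),x^+-x\rangle+\eta\ge\frac\alpha4\|r\|^2+\eta.\tag{9}$$

Let $y=\operatorname{prox}_{h_2/L}(x^++w/L)$, so that $w':=w+L(x^+-y)\in\partial h_2(y)$. We have

$$h_2(y)\ge h_2(x^+)+\langle w,y-x^+\rangle-\eta,\qquad h_2(x^+)\ge h_2(y)+\langle w',x^+-y\rangle.$$

Adding these inequalities gives $L\|x^+-y\|^2\le\eta$. Using $(y,w')$ in Definition 2.2, we see that $x^+$ is $\epsilon$-critical whenever

$$\|r\|+2\sqrt{L\eta}\le\epsilon.\tag{10}$$

If (10) fails, then $\epsilon^2<2\|r\|^2+8L\eta$, and (9) shows that $P$ decreases by more than $\alpha\epsilon^2/8$. The test therefore cannot fail on steps whose parameters sum to $8\Delta/\epsilon^2$ or more. □

## C Proof of the Lower Bounds

### C.1 Important lemmas

The subdifferential of (5) at a point of its domain consists of the vectors whose $a_i$- and $b_i$-components are

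$$c+\nu_i+K(\tau_{i+1}-\tau_i)\qquad\text{and}\qquad-\tau_i.$$

Here $\nu_i\in N_{[0,1]}(a_i)$, $\tau_i\in[0,\frac14]$, $\tau_{m+1}=0$, and for $1\le i\le m$,

$$\begin{aligned}\tau_i>0&\ \Longrightarrow\ K(a_{i-1}-a_i)\ge b_i+c,\\ \tau_i<\tfrac14&\ \Longrightarrow\ K(a_{i-1}-a_i)\le b_i+c.\end{aligned}\tag{11}$$

Define $F(a,b):=\Phi(a,b)-\frac12\|a\|^2+\frac12\|b\|^2$. The first lemma shows that an approximately critical point of $F$ must reach the end of the chain.

**Lemma C.1 (Large Residual).** *If $a_m\le\frac12$, then $\operatorname{dist}(0,\partial F(a,b))>c\sqrt K$.*

*Proof.* The set $\partial F(a,b)$ is closed. Suppose it contains $(r,e)$ with norm at most $c\sqrt K$. Then

$$r_i=c-a_i+\nu_i+K(\tau_{i+1}-\tau_i),\qquad e_i=b_i-\tau_i.$$

By Cauchy–Schwarz, over any set of at most $\theta K$ indices, both $K^{-1}\sum|r_i|$ and $K^{-1}\sum|e_i|$ are at most $c\sqrt\theta$.

Let $j\in\{0,\dots,m-1\}$ be the last index with $a_j=1$. For $j<i\le m$ we have $\nu_i\le0$, and hence

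$$K(\tau_{i+1}-\tau_i)\ge a_i-c+r_i.\tag{12}$$

We claim that $\tau_k=\frac14$ for some $j<k\le m$. If not, (11) gives $K(a_{i-1}-a_i)\le\frac14+c+e_i$ for all $j<i\le m$. Consequently,

$$a_i\ge1-\tfrac14-2c=0.73\qquad\text{for }j<i\le\min\{j+K,m\}.$$

Since $a_m\le\frac12$, this forces $j+K<m$. Summing (12) over $j<i\le j+K$ gives $\tau_{j+K+1}\ge0.73-2c>\frac14$, a contradiction. The claim follows.

Now sum (12) from $k$ onward, using $a_i\ge0$. We obtain

$$\tau_i\ge\tfrac14-9c-3c=0.13\qquad\text{for }k\le i\le\min\{k+9K,m+1\}.$$

Since $\tau_{m+1}=0$, we must have $k+9K\le m$. For $k<i\le k+9K$, (11) gives $K(a_{i-1}-a_i)\ge0.13+e_i$. Hence $a_k-a_{k+9K}\ge9\cdot0.13-3c>1$, which contradicts $a\in[0,1]^m$. □

The second lemma bounds the progress of one call. It places no restriction on the first $j$ coordinates of the query.

**Lemma C.2 (Two-Sided Propagation Bound).** *Let $\sigma,\sigma'>0$ and $0\le j<m$. Let $p,q\in\mathbb R^m$ satisfy $|p_i|,|q_i|\le c/2$ for $i>j$, and let $(a,b)$ be the unique minimizer of*

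$$\Phi(a,b)+\frac\sigma2\|a\|^2-\langle p,a\rangle+\frac{\sigma'}2\|b-q\|^2.\tag{13}$$

*Let $j'\le m$ be an integer with*

$$j'\ge j+\big\lfloor2+K\min\{10/\sqrt\sigma,\ 20\sqrt{\sigma'}\}\big\rfloor.$$

*Then $a_i=0$ and $b_i=q_i$ for $i>j'$. Moreover, replacing $p_i,q_i$ by zero for $i>j'$ changes neither $(a_i,b_i)_{i\le j'}$ nor $\Phi(a,b)$.*

*Proof.* The optimality conditions are

$$K(\tau_i-\tau_{i+1})=c-p_i+\nu_i+\sigma a_i,\qquad b_i=q_i+\tau_i/\sigma'.$$

If $a_i>0$, then $\nu_i\ge0$. Together with (11), this gives, for $i>j$,

$$a_i>0\ \Longrightarrow\ K(\tau_i-\tau_{i+1})\ge\tfrac c2+\sigma a_i\ \Longrightarrow\ \tau_i>0,\tag{14}$$

$$\tau_i>0\ \Longrightarrow\ K(a_{i-1}-a_i)\ge\tfrac c2+\tau_i/\sigma'\ \Longrightarrow\ a_{i-1}>0.\tag{15}$$

Let $k=j+\ell$ be the largest index above $j$ with $a_k>0$, and set $k=j$ and $\ell=0$ if there is none. Suppose $\ell\ge1$. By downward induction, the middle inequalities of (14) and (15) hold for all $j<i\le k$. Keeping only the terms $c/2$, we get

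$$a_{k-r}\ge\frac{rc}{2K},\qquad\tau_{k-r}\ge\frac{(r+1)c}{2K},\qquad0\le r<\ell.$$

Insert these bounds into the remaining terms of (14) and (15), and sum over $j<i\le k$. The result is

$$\frac14\ge\tau_{j+1}\ge\frac{\sigma c\,\ell(\ell-1)}{4K^2},\qquad1\ge a_j\ge\frac{c\,\ell(\ell+1)}{4\sigma'K^2}.$$

Thus $\ell\le1+10K/\sqrt\sigma$ and $\ell\le20K\sqrt{\sigma'}$. These bounds also hold when $\ell=0$, so $k+1\le j'$ in all cases.

It follows that $a_i=0$ for $i\ge j'$. By (15), $\tau_i=0$ and $b_i=q_i$ for $i>j'$. The corresponding terms of (5) vanish because $-q_i-c<0$.

Finally, for $i>j'$, replace $p_i,q_i,b_i$ by $0$ and $\nu_i$ by $-c$. All optimality conditions remain valid, and uniqueness gives the last claim. □

### C.2 Proof of Theorem 3.2

*Proof.* Set

$$T=\lfloor Q/10^4\rfloor\ge Q/(2\cdot10^4),\qquad K=\lceil5N/T\rceil,\qquad m=TK.$$

**The instances.** Write $x=(x',x'')\in\mathbb R^D\times\mathbb R^D$. For $U,V\in\mathbb R^{D\times m}$ with orthonormal columns $U_i$ and $V_i$, define

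$$\Psi(x)=\Phi(U^\top x',V^\top x'')+I_{\operatorname{range}U}(x'),\qquad\bar P(x)=\Psi(x)-\tfrac12\|x'\|^2+\tfrac12\|x''\|^2.$$

We split $\bar P=\bar f+\bar h_1$ in one of two ways.

- If $\rho\le L$, take $\bar h_1=\Psi$ and $\bar f(x)=\vartheta(\|x'\|)+\frac12\|x''\|^2$, where $\vartheta(0)=0$ and $\vartheta'(r)=-\min\{r,(2\sqrt m-r)_+\}$. Then $\bar h_1$ is convex and $\bar f$ is $1$-smooth. Their sum is $\bar P$ because $\|x'\|\le\sqrt m$ on $\operatorname{dom}\Psi$.
- If $\rho>L$, take $\bar f=0$ and $\bar h_1=\bar P$, which is $1$-weakly convex.

In both cases, $\bar f$ and $\bar h_1$ are bounded below, and $\bar f$ does not depend on $U$ or $V$. Also,

$$\bar P(0)-\inf\bar P\le K/4+m/2\le m.$$

By polyhedral subdifferential calculus, the contraction $(U^\top,V^\top)$ maps $\partial\bar P(x)$ into $\partial F(U^\top x',V^\top x'')$. Lemma C.1 therefore gives

$$\langle U_m,x'\rangle\le\tfrac12\ \Longrightarrow\ \operatorname{dist}(0,\partial\bar P(x))>c\sqrt K.\tag{16}$$

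Let $\lambda=\epsilon/(\Lambda c\sqrt K)$, and put

$$f_i(x)=\Lambda\lambda^2\bar f(x/\lambda),\qquad h_1(x)=\Lambda\lambda^2\bar h_1(x/\lambda).$$

Then $f_i$ is $L$-smooth and $h_1$ is $\rho$-weakly convex. The gap is at most $\Lambda\lambda^2m=10^4T\epsilon^2/\Lambda\le\Delta$, and the threshold in (16) becomes $\epsilon$. Moreover,

$$\operatorname{prox}_{\alpha h_1}(z)=\lambda\operatorname{prox}_{\Lambda\alpha\bar h_1}(z/\lambda).$$

We may thus work with the barred instance and write $\alpha$ for $\Lambda\alpha$. The budget becomes $\sum_t\omega_{\rm c}(\alpha_t)\le10^{-6}Q\le T/50$.

**One call.** Consider a query $(z,\alpha)$. In the first case above, set $\sigma=\sigma'=1/\alpha$. In the second, $\alpha\le\frac12$, and we set $\sigma=1/\alpha-1\ge1/(2\alpha)$ and $\sigma'=1/\alpha+1$. In both cases,

$$\min\{10/\sqrt\sigma,\ 20\sqrt{\sigma'}\}\le20\,\omega_{\rm c}(\alpha).$$

Put $y=z''/(\alpha\sigma')$, $p=U^\top z'/\alpha$ and $q=V^\top y$, and note that $\alpha\sigma'\ge1$. If $(a,b)$ minimizes (13), then

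$$\operatorname{prox}_{\alpha\bar h_1}(z)=\big(Ua,\ y+V(b-q)\big).\tag{17}$$

The value of $\bar h_1$ there is $\Phi(a,b)$ plus a function of the returned point that does not depend on $U,V$.

Define the *$j'$-truncated reply* by solving (13) with $p_i=q_i=0$ for $i>j'$, and keeping only the first $j'$ columns in (17). Its value is computed by the rule just stated. This reply depends on $U,V$ only through their first $j'$ columns.

Let $j'=j+\lfloor2+20K\omega_{\rm c}(\alpha)\rfloor\le m$. By Lemma C.2, the truncated reply equals the true reply whenever

$$|\langle U_i,z'\rangle|\le c\alpha/2\quad\text{and}\quad|\langle V_i,z''\rangle|\le c/2\qquad\text{for all }i>j.\tag{18}$$

**The whole run.** Answer the $t$-th call with the $j_t$-truncated reply, where $j_0=0$ and $j_t=j_{t-1}+\lfloor2+20K\omega_{\rm c}(\alpha_t)\rfloor$. Throughout the run,

$$j_t\le2N+20KT/50\le\tfrac45m.$$

Call the run *clean* if every query satisfies (18) with $j=j_{t-1}$ and the output satisfies $\langle U_m,\hat x'\rangle\le\frac12$. By induction, a clean run coincides with the run against the true oracle. Its output fails by (16).

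For part (i), take $D=m+N+1=\mathcal O(N+Q)$. Choose each column when it is first needed. Make it orthogonal to the earlier columns of its matrix and to the corresponding blocks of all queries so far, including the current one. After the output is produced, choose the remaining columns in the same way, and orthogonal to the output as well. The resulting run is clean.

For part (ii), let $U=V$ consist of a uniformly random ordered choice of $m$ distinct coordinate vectors. By hypothesis, there is $B$ independent of $D$ that bounds $\|z_t'\|/\alpha_t$, $\|z_t''\|$ and $\|\hat x\|$. For each query, and for the output, at most $8B^2/c^2$ coordinate vectors violate the required inequalities.

The $t$-th query is determined by the random seed and the $j_{t-1}$ columns exposed before it. Conditionally on these, each remaining column is uniform over at least $D-m$ coordinate vectors. The same holds for the output. By a union bound, the probability that the run is not clean is at most

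$$\frac{8(N+1)mB^2}{c^2(D-m)}.$$

This is at most $\frac12$ for large $D$. Averaging over $U$ gives a fixed instance with the claimed failure probability. □

### C.3 Proof of Theorem 3.3

*Proof.* As in other resisting oracles, such as that of Zhang et al. (2020), we report a fixed slope and build the function afterwards. A second coordinate makes the calls with large parameters uninformative.

Let $\delta=(L-1/\bar\alpha)/2>0$. Since $W<Q$, we can choose $\epsilon'>\epsilon$ and $\eta>0$ with

$$(\epsilon')^2W/L+2\epsilon'\eta\le\Delta.\tag{19}$$

Choose $R$ so large that $\delta R/4>\epsilon$ and $\delta\gamma^2/2>\Delta$, where $\gamma:=2^{-N-4}R$. For $x=(y,s)\in\mathbb R^2$, let $f_i(x)=\frac L2s^2$ and

$$h_1(y,s)=\Pi(y)\,\mathbf 1\{|s|\le r\}-\frac{L-\delta}2s^2+I_{[-R,R]}(s),\qquad\Pi(y)=-\epsilon'\,\big|E\cap(-\infty,y]\big|.$$

Here $|E|$ denotes Lebesgue measure. The number $r\in[R/4,R/2]$ and the finite union of intervals $E$ are fixed after the run.

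**The replies.** Start with $J=[R/4,R/2]$ and $E=\varnothing$. For a query $(z,\zeta)\in\mathbb R^2$ with parameter $\alpha$, let $s^*$ be the largest minimizer on $[-R,R]$ of

$$G(s)=-\frac{L-\delta}2s^2+\frac{(s-\zeta)^2}{2\alpha}.$$

Replace $J$ by one of its closed halves that does not contain $|s^*|$ in its interior. Then answer as follows.

- If $|s^*|\le\min J$, reply $(z+\alpha\epsilon',s^*)$ and add $[z,z+\alpha\epsilon']$ to $E$.
- If $|s^*|\ge\max J$, reply $(z,s^*)$.

When the method outputs $(\hat y,\hat s)$, halve $J$ once more in the same way with respect to $|\hat s|$, and add $[\hat y-\eta,\hat y+\eta]$ to $E$. Let $r$ be the midpoint of the final $J$. It is at distance at least $\gamma$ from $|\hat s|$ and from every $|s^*|$.

**Admissibility.** If $\alpha\ge\bar\alpha$, then $G''\le-\delta$. Hence $|s^*|=R$, and the call adds nothing to $E$. By (19), $-\Delta\le\Pi\le0$. It follows that $h_1$ is lsc and bounded below. Also,

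$$P(y,s)=\Pi(y)\,\mathbf 1\{|s|\le r\}+\frac\delta2s^2+I_{[-R,R]}(s),$$

so $P(0)\le0$ and $P\ge-\Delta$.

**Validity of the replies.** Minimizing the proximal objective over $y$ leaves $G(s)+\theta\,\mathbf 1\{|s|\le r\}$ for some $\theta\in[-\Delta,0]$. We claim that $G(s)>G(s^*)+\Delta$ whenever $s\in[-R,R]$ and $s^*$ give different values of the indicator.

- If $\alpha\le1/L$, then $G''\ge\delta$ and $|s-s^*|\ge\gamma$, so $G(s)-G(s^*)\ge\delta\gamma^2/2>\Delta$.
- If $\alpha\ge\bar\alpha$, then $|s|\le r\le R/2$, and strong concavity gives $G(s)-G(s^*)\ge\frac\delta2(R^2-s^2)>\Delta$.

Thus $s^*$ is optimal. If $|s^*|>r$, the optimal $y$ is $z$. If $|s^*|<r$, we use $\Pi(y)\ge\Pi(z)-\epsilon'|y-z|$. Equality holds at $y=z+\alpha\epsilon'$, and this point minimizes $-\epsilon'|y-z|+(y-z)^2/(2\alpha)$. Every reply is therefore valid.

**The output.** If $|\hat s|<r$, then $P$ is smooth near the output and $\partial_yP=-\epsilon'$ there. If $r<|\hat s|\le R$, every subgradient has norm at least $\delta R/4>\epsilon$. If $|\hat s|>R$, the subdifferential is empty. In all cases, $\operatorname{dist}(0,\partial P(\hat x))>\epsilon$. □

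### C.4 Proof of Theorem 3.5 and Corollary 3.6

*Proof.* The upper bounds follow from Theorem 2.4 with $\rho=0$ and from Proposition 2.5, since $579(67Q+1)\le4\cdot10^4Q$ for $Q\ge1$.

A method that follows the schedule for at most $N$ calls is an $(N,W)$-method with $W=\sum_{t\le N}\omega_\ast(L\alpha_t)$. The lower bounds now follow from Theorems 3.2 and 3.3. In the latter, take $\bar\alpha$ to be the least of $\alpha_1,\dots,\alpha_N$ that exceeds $1/L$, or $2/L$ if there is none.

Thus $N_\ast(\epsilon)$ is finite for all $\epsilon$ exactly when $\sum_t\omega_\ast(L\alpha_t)=\infty$. This is statement (ii) for $\ast={\rm g}$. It gives statement (i) because $\omega_{\rm c}(L\alpha)$ and $\sqrt\alpha/(1+\alpha)$ agree up to factors depending only on $L$.

For $\alpha_t=t^{-\kappa}/L$, we have $\omega_{\rm c}(L\alpha_t)=t^{-|\kappa|/2}$. The weight $\omega_{\rm g}(L\alpha_t)$ equals $t^{-\kappa}$ if $\kappa\ge0$, and vanishes for $t\ge2$ if $\kappa<0$. Comparing the partial sums with integrals gives the stated rates. For geometric schedules, both series converge. □
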